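# An Exponential Lower Bound for Monotone Ensembles in Ordinal Classification with Monotonicity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ordinal classification with monotonicity constraints, a common way to obtain a monotone classifier is to threshold a sum of decision trees or rules, each of which is monotone. In this paper, we show that this construction can be exponentially inefficient, even when the constraints hold exactly. For every $\varepsilon>0$ there is $c>0$ such that, for all large $m$, some monotone target on $m$ uniformly distributed binary attributes has the following two properties. Rules of constant length with weights of either sign learn it to error $\varepsilon$ in polynomial time. Every ensemble of monotone trees with at most $2^{cm}$ leaves, or with any number of trees of depth at most $cm$, has error at least $1/2-\varepsilon$. These bounds on size and depth are optimal up to the constant $c$. We also consider independent attributes, with class probabilities that are almost everywhere continuous functions of a fixed number of standardized additive scores. If each attribute contributes $O(1/\sqrt m)$ to the scores, then monotone ensembles of depth $o(\sqrt m)$ are asymptotically no more accurate than the best linear classifier of the scores.

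## 1 Introduction

Correct domain knowledge is expected to make learning easier. It excludes wrong hypotheses and keeps the right one, so the learner should need fewer examples and return a simpler model. However, the knowledge has to be enforced by some mechanism, and the mechanism may exclude much more than the knowledge does.

In *ordinal classification with monotonicity constraints*, an object $x=(x_1,\ldots,x_m)$ is assigned to one of $K$ ordered classes, and raising an attribute should not lower the class. Kotłowski and Słowiński [1] gave this problem a statistical formulation and studied the losses for which the Bayes classification function is monotone. They modeled monotone targets as positive combinations of monotone rules. They also left for further research the effect of the domain knowledge on the comprehensibility of classifiers. Sums of monotone components are now a standard tool: they underlie monotone rule ensembles [2,3] and the monotone variants of tree boosting (see [4]). Every monotone classifier on a finite grid can be obtained by thresholding such a sum. We ask how large the sum has to be.

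As an example, consider an examination in two subjects, each consisting of many questions, which is passed by answering most of the questions in both subjects. This rule is monotone and easy to state. It will follow from our results that, for independent and equally likely answers, no number of shallow monotone trees predicts the outcome asymptotically better than a weighted total of the two marks. Unconstrained trees of constant depth predict it to any prescribed accuracy.

A loss of accuracy caused by enforcing monotonicity has been observed experimentally [5]. Mikulincer and Reichman [6], building on the circuit lower bound of Tardos [7], proved that monotone threshold networks may need $\exp(m^{\Omega(1)})$ neurons where polynomially many unconstrained neurons suffice. Their bound concerns approximation at every point and does not give a large risk under the uniform distribution. For product distributions, Rossman [8] proved correlation bounds against monotone formulas of polynomial size. The closest work to ours is that of Blais, Håstad, Servedio and Tan [9], who showed that negations can reduce the size of a disjunction of rules approximating a monotone function from quadratic to linear. O'Donnell and Wimmer [10] showed that approximating majority by such a disjunction takes $2^{\Theta(\sqrt m)}$ rules. Bounds for disjunctions do not carry over to weighted ensembles, for which majority is trivial. We know of no published separation of order $2^{\Omega(m)}$ between monotone and unconstrained ensembles in terms of classification risk under the uniform distribution.

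The paper has two parts. In the first part (Sections 3 and 4), we prove such a separation. We show that any classifier given by a monotone ensemble of moderate complexity has, after a slight smoothing, only weak interactions along the edges of a sparse expander graph. We then construct a monotone target which cannot be predicted without these interactions. This gives our main result, Theorem 2. It makes no assumption about weights, margins or the training algorithm.

In the second part (Section 5), we turn to targets such as the examination rule, which depend on a few additive scores of many independent attributes. We show that below depth $\sqrt m$ monotone ensembles are asymptotically no better than linear classifiers, for any number of classes and any loss matrix. The order $\sqrt m$ cannot be improved.

## 2 Problem Statement

The accuracy of a classifier $f\colon\mathbb R^m\to\{1,\ldots,K\}$ is measured by its risk $R(f)=\mathbb E[L(y,f(x))]$, where $L\geqslant0$ is a loss matrix. A function is *monotone* if it is non-decreasing in every attribute. Following [1], a distribution is *monotonically constrained* if $P(y\geqslant j|x)$ is monotone for every $j$. This holds, in particular, when $y=f^*(x)$ for a monotone $f^*$.

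**Monotone ensembles.** A *tree* compares one attribute with a constant in each internal node and has a real number in each leaf. A *monotone ensemble* is a finite sum $h=\sum_t h_t$ of trees, each computing a monotone function. Together with thresholds $\theta_1,\ldots,\theta_{K-1}$, it defines the classifier

$$f(x)=1+\#\{j: h(x)>\theta_j\}. \tag{1}$$

Positive weights are absorbed into the leaves. A monotone rule with $s$ conditions is a monotone tree of depth $s$ with $s+1$ leaves, so rule ensembles and rule sets are special cases.

We say that an ensemble has *complexity at most $k$* if at most $2^{k/4}$ of its leaves, counted over all trees, lie at depth greater than $k$. This covers any number of trees of depth at most $k$. It also covers trees of any depth with at most $2^{k/4}$ leaves in total.

**Binary attributes and windows.** Restricting each attribute to one or two values turns a monotone ensemble into a monotone ensemble on a cube $\{-1,1\}^n$ and does not increase its complexity. On the cube, $x$ is uniformly distributed unless stated otherwise, and we assume that no path tests an attribute twice. A point is *deep* if it reaches a leaf of depth greater than $k$ in some tree. The set of deep points has probability at most $2^{-3k/4}$.

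For a set of attributes $A$, let $x^{A+}$ and $x^{A-}$ be obtained from $x$ by setting all attributes in $A$ to $1$ and to $-1$, respectively. We write

$$\partial_A g(x)=g(x^{A+})-g(x^{A-}),\qquad \partial_i=\partial_{\{i\}}.$$

The *window* $[x,A]$ is the set of points which agree with $x$ outside $A$. We will use two simple lemmas. The first one is a standard estimate.

**Lemma 1.** *Let $g\colon\{-1,1\}^n\to[0,1]$ be monotone. Let $A$ be a random set, independent of $x$, such that $P(B\subseteq A)\leqslant\delta^{|B|}$ for every $B$. Then $\mathbb E\,\partial_Ag\leqslant2\delta\sqrt n$. In particular, $\sum_i\mathbb E\,\partial_ig\leqslant2\sqrt n$.*

*Proof.* The densities of $x^{A\pm}$ with respect to the uniform distribution are $\mathbb E_A\prod_{i\in A}(1\pm x_i)$. Each has variance $\sum_{B\neq\emptyset}P(B\subseteq A)^2\leqslant(1+\delta^2)^n-1$. If $\delta^2n\leqslant1$, this is at most $2\delta^2n$, and the claim follows from the Cauchy–Schwarz inequality and $\operatorname{Var}g\leqslant1/4$. Otherwise the claim is trivial. For the last statement, let $A$ be a random singleton. □

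Thus a monotone Boolean function is non-constant on $[x,A]$ with probability at most $2\delta\sqrt n$. For a uniformly random set of size $N$ we can take $\delta=N/n$.

**Lemma 2.** *Let $h$ be a monotone ensemble of complexity at most $k$. Fix $x$ and a set $\omega$ such that $x^{\omega+}$ and $x^{\omega-}$ are not deep. Let $A$ be a random set with $P(j\in A)\leqslant\delta$ for every $j\notin\omega$. Then, for $\eta>0$,*

$$P\Big(\min_{[x,A]}\partial_\omega h<(1-\eta)\,\partial_\omega h(x)\Big)\leqslant 2k\delta/\eta .$$

*Proof.* Each $\partial_\omega h_t$ is non-negative everywhere. It is constant on $[x,A]$ unless $A\setminus\omega$ contains one of the at most $2k$ attributes tested on the paths of $x^{\omega+}$ and $x^{\omega-}$. Hence the expectation of $\partial_\omega h(x)-\min_{[x,A]}\partial_\omega h$ is at most $2k\delta\,\partial_\omega h(x)$, and we apply Markov's inequality. □

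## 3 Interactions in a Monotone Ensemble

**Sparse graphs.** For every even $D\geqslant4$ there is $\alpha>0$ such that, for all large $n$, there is a simple $D$-regular graph on $n$ vertices in which every set of $s\leqslant\alpha n$ vertices spans at most $2s$ edges. Indeed, almost every $D$-regular graph has this property [11, Section 4.6]. We fix such a graph on the attributes and denote its edge set by $E$, so that $|E|=Dn/2$.

If $p\in[0,\infty)^n$ has at most $\alpha n$ non-zero entries, integration over its level sets gives

$$\sum_{ij\in E}\min(p_i,p_j)\leqslant2\sum_ip_i. \tag{2}$$

It follows that for every $p\in[0,1]^n$

$$\sum_{ij\in E}p_ip_j\leqslant2\sum_ip_i+\frac{D}{\alpha n}\Big(\sum_ip_i\Big)^2. \tag{3}$$

To see this, note that at most $\alpha n$ entries exceed $a=\sum_ip_i/(\alpha n)$. The edges between them are covered by (2), and on every other edge $p_ip_j\leqslant a(p_i+p_j)$.

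**Smoothing the classifier.** Absorbing the threshold into $h$, consider the classifier $F=1_{h>0}$. We would like to replace the threshold by a smooth transition. No fixed width of the transition is suitable, since the scale of $h$ may vary arbitrarily along the decision boundary. We therefore measure the local scale by the effect of a few random attributes.

Let $\omega$ be a uniformly random set of $N$ attributes, where $N$ is a constant. Define

$$T(x)=\big|\{\lambda\in[0,1]:\ \lambda h(x^{\omega+})+(1-\lambda)h(x^{\omega-})>0\}\big|,\qquad \sigma=\partial_\omega h,\qquad p_i=\partial_iT,$$

where $|\cdot|$ denotes length. The function $T$ is monotone, and $T(x)=F(x)$ whenever $F$ is constant on $[x,\omega]$. The expression in the definition of $T$ is affine in $\lambda$ with slope $\sigma(x)$. Hence, when $\sigma(x)>0$,

$$p_i(x)\leqslant\max\{\partial_ih(x^{\omega+}),\partial_ih(x^{\omega-})\}/\sigma(x). \tag{4}$$

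Moreover, $p_i(x)=0$ whenever this maximum is zero or $i\in\omega$. In the rest of this section, expectations are taken over both $x$ and $\omega$.

**Lemma 3.** *For every $N$ there is $C_N$ such that, for every fixed $c>0$ and uniformly over monotone ensembles of complexity at most $cn$,*

$$\mathbb E\Big(\sum_ip_i\Big)^2\leqslant\Big(\frac{512}{N}+C_Nc+o(1)\Big)n^{3/2}.$$

*Proof.* The diagonal terms contribute at most $2\sqrt n$, by Lemma 1. For the other terms, choose a uniformly random set $S$ of $N+2$ attributes and a random ordered pair of distinct elements $i,j\in S$, and put $\omega=S\setminus\{i,j\}$. It is enough to show that $\mathbb E\,p_ip_j\leqslant(512/N+C_Nc+o(1))/\sqrt n$.

Let $W=[x,S]$ and define $\eta$ by $(1-\eta)^{N+2}=1/2$. We call $W$ *good* if, for all $x'\in W$ and $A\subseteq S$ such that $F$ is non-constant on $[x',A]$, it holds that

$$\min_{[x',S\setminus A]}\partial_lh\geqslant(1-\eta)\,\partial_lh(x')\qquad\text{for all } l\in S. \tag{5}$$

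We first bound the probability that $W$ is not good. List $S$ in random order. Fix the positions of $A$ and $l$ in this list, and the positions in which $x'$ differs from $x$. The number of such choices depends only on $N$. For each choice, $x'$ is uniform and independent of the list. By Lemma 1, $F$ is non-constant on $[x',A]$ with probability at most $2(N+2)/\sqrt n$. Given $x'$, $A$ and $l$, every other attribute belongs to $S$ with probability at most $2(N+2)/n$. By Lemma 2, if $x'$ and its neighbor in direction $l$ are not deep, (5) fails for this $l$ with conditional probability at most $4c(N+2)/\eta$. Deep points have exponentially small probability. Therefore $W$ fails to be good with probability at most $(C_Nc+o(1))/\sqrt n$.

If $F$ is constant on $W$, then $p_i=p_j=0$. Now fix $x$ and $S$ such that $W$ is good and $F$ is non-constant on it. We claim that the sum of $p_i(x)p_j(x)$ over all ordered pairs in $S$, each with its own $\omega$, is at most $256$. This will finish the proof, since there are $(N+1)(N+2)$ pairs and $F$ is non-constant on $W$ with probability at most $2(N+2)/\sqrt n$.

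Let $J^+$ consist of the $l\in S$ for which raising $l$ in $x^{S-}$ gives $F=1$. Let $J^-$ consist of those for which lowering $l$ in $x^{S+}$ gives $F=0$. Put $J=J^+\cup J^-$ and $I=S\setminus J$.

Suppose $|J^+|\geqslant3$. For $l\in J^+$, condition (5) with $x'=x^{S-}$ and $A=\{l\}$ gives $\partial_lh>|h(x^{S-})|/2$ throughout $W$. Since $\omega$ contains at least $|J^+|-2$ such attributes, we have on $W$

$$1-T\leqslant|h(x^{S-})|/\sigma\leqslant2/(|J^+|-2).$$

In the same way, $T\leqslant2/(|J^-|-2)$ on $W$ if $|J^-|\geqslant3$. Together with $p_i,p_j\leqslant1$, this shows that for every pair

$$p_i,\ p_j\leqslant 4/\max(|J^+|,|J^-|)\leqslant 8/|J|\qquad\text{if }J\neq\emptyset. \tag{6}$$

Next we consider $I$. Fixing an attribute from $I$ to either value leaves $F$ non-constant on $W$. By (5), each $\partial_lh$ therefore varies by a factor of at most $2$ on the part of $W$ where the attributes in $J$ have a given assignment $a$. For $l\in I$, let $w_l^a$ be the minimum of $\partial_lh$ on this part. Let $s^a$ be the sum of these numbers with the two largest omitted, and put

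$$q_l^a=\min(1,2w_l^a/s^a),$$

where $0/0=0$ and $w/0=\infty$ for $w>0$. Then $\sum_{l\in I}q_l^a\leqslant4$.

Let $a_+$ and $a_-$ be the assignments to $J$ in $x^{\omega+}$ and $x^{\omega-}$. A monotone path from $x^{\omega-}$ to $x^{\omega+}$ may raise the attributes of $\omega\cap I$ either first or last. Hence $\sigma(x)\geqslant\max(s^{a_+},s^{a_-})$, and (4) gives

$$p_i\leqslant q_i^{a_+}+q_i^{a_-}\qquad\text{if } i\in I. \tag{7}$$

There are three kinds of pairs:

1. Case $i,j\in I$. The assignments $a_\pm$ do not depend on the pair. By (7), these pairs contribute at most $8^2$.
2. Case $i\in I$, $j\in J$, or the reverse. For fixed $j$, the assignments $a_\pm$ do not depend on $i$. By (6) and (7), these pairs contribute at most $2\cdot|J|\cdot(8/|J|)\cdot8=128$.
3. Case $i,j\in J$. By (6), these pairs contribute at most $64$.

The total is at most $256$. □

We can now bound the interactions along the edges. Monotonicity alone gives a bound of order $D\sqrt n$. For an ensemble, the factor $D$ disappears.

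**Theorem 1.** *For every even $D\geqslant4$ there are $N$ and $c>0$ such that the following holds for all large $n$. If $h$ is a monotone ensemble on $\{-1,1\}^n$ of complexity at most $cn$ and $F=1_{h>0}$, then there is a monotone function $G\colon\{-1,1\}^n\to[0,1]$ with*

$$\mathbb E|F-G|\leqslant\frac{2N}{\sqrt n},\qquad\sum_{ij\in E}\mathbb E|\partial_i\partial_jG|\leqslant200\sqrt n .$$

*Proof.* Let $\chi(t)=3t^2-2t^3$ and $G=\mathbb E_\omega\chi(T)$. The function $G$ is monotone, and the first bound follows from Lemma 1. By (3) and Lemmas 1 and 3, we can choose $N$ large and then $c\leqslant\alpha$ small so that

$$\mathbb E\sum_{ij\in E}p_ip_j\leqslant5\sqrt n. \tag{8}$$

Consider the *square* $[x,\{i,j\}]$ and let $e=\partial_i\partial_jT$. If $e\geqslant0$, the values of $T$ at its corners have the form $t$, $t+a$, $t+b$, $t+a+b+e$, with $a,b\geqslant0$. Let $\mu$ be the smallest value of $\chi'$ at these four numbers. Adding and subtracting $\chi(t+a+b)$, and using $|\chi''|\leqslant6$, we obtain

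$$|\partial_i\partial_j\chi(T)|\leqslant6ab+e\big(\mu+6(a+b+e)\big)=6(a+e)(b+e)+\mu e.$$

Here $(a+e)(b+e)$ is the value of $p_ip_j$ at the top corner. If $e<0$, the symmetry $\chi(1-t)=1-\chi(t)$ gives the same bound with the bottom corner and $|e|$. Let $Z=\{x:0<T(x)<1\}$. We have $\mu\leqslant3/2$, and $\mu=0$ unless the whole square lies in $Z$. Therefore

$$\sum_{ij\in E}\mathbb E|\partial_i\partial_jG|\leqslant24\,\mathbb E\sum_{ij\in E}p_ip_j+\frac32\,\mathbb E\sum_{ij\in E}|\partial_i\partial_jT|\,1_{[x,\{i,j\}]\subseteq Z}. \tag{9}$$

It remains to bound the last expectation. By Lemma 1, $P(x\in Z)\leqslant2N/\sqrt n$. On $Z$ we have $T=h^+/\sigma$, where $h^+(x)=h(x^{\omega+})$. We define $h_t^+$ in the same way. Put $\eta=1/(DN)$. We call a square contained in $Z$ *regular* if $\min\sigma\geqslant(1-\eta)\max\sigma$ on it, and none of its corners becomes deep when all of $\omega$ is set to $1$ or to $-1$.

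A uniformly random edge contains a given attribute with probability $2/n$. Apply Lemma 2 at each of the four corners. The expected number of edges whose square lies in $Z$ but is not regular is then at most

$$4\cdot\frac{Dn}2\cdot\frac{2N}{\sqrt n}\cdot\frac{4c}{\eta}+o(1).$$

This is at most $\sqrt n$ if $c$ is small enough. On these squares we use $|\partial_i\partial_jT|\leqslant1$.

On a regular square, $0\leqslant T-h^+/\max\sigma\leqslant\eta$, so that

$$|\partial_i\partial_jT|\leqslant|\partial_i\partial_jh^+|/\max\sigma+2\eta .$$

Since $h_t^+$ is monotone, $|\partial_i\partial_jh_t^+|$ is at most the value of $\min(\partial_ih_t^+,\partial_jh_t^+)$ at the top or at the bottom corner. Hence the regular squares contribute at most

$$4\,\mathbb E\Bigg[\sum_{ij\in E:\ [x,\{i,j\}]\text{ regular}}\ \sum_t\frac{\min(\partial_ih_t^+(x),\partial_jh_t^+(x))}{\sigma(x)}\Bigg]+2\eta|E|\,P(x\in Z). \tag{10}$$

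Fix $x$ and $\omega$ for which the sum in (10) is not empty, and let $V$ be the set of endpoints of its edges. Only the attributes tested on the path of $x^{\omega+}$ can have $\partial_ih_t^+(x)>0$, and there are at most $cn\leqslant\alpha n$ of them. We can thus apply (2) to each tree separately, which bounds the sum by $2\sum_{i\in V}\partial_ih^+(x)/\sigma(x)$. For $i\in V$, let $x'$ be the neighbor of $x$ in direction $i$. Regularity gives

$$\partial_ih^+(x)/\sigma(x)=|T(x)-T(x')\sigma(x')/\sigma(x)|\leqslant p_i(x)+2\eta .$$

By Lemma 1, (10) is therefore at most

$$8\big(2\sqrt n+4\eta N\sqrt n\big)+2\eta DN\sqrt n\leqslant26\sqrt n .$$

Substituting into (9) and using (8), we obtain the bound $(24\cdot5+\frac32\cdot27)\sqrt n\leqslant200\sqrt n$. □

## 4 Exponential Lower Bound

**A statistic hidden from monotone ensembles.** On $\{-1,1\}^n$, let us define

$$z=\frac1{\sqrt n}\sum_ix_i,\qquad Q=\frac1{\sqrt{|E|}}\sum_{ij\in E}x_ix_j .$$

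These variables are uncorrelated and have unit variance. For fixed $D$, their summands are $O(n^{-1/2})$ and have a dependency graph of bounded degree. By the central limit theorem for such sums [12], $(z,Q)$ converges to the standard normal distribution on $\mathbb R^2$, together with all moments.

For $0<\gamma\leqslant1/2$, put

$$b=\operatorname{sgn}(z+\gamma Q),\qquad\beta=2\Phi(z/\gamma)-1,$$

where $\Phi$ is the normal distribution function and $\operatorname{sgn}0=-1$. In the limit, $\beta$ is the conditional mean of $b$ given $z$. We show, by Stein's method [13], that a monotone ensemble cannot detect the difference between $b$ and $\beta$. In this section the two classes are labeled $\pm1$.

**Lemma 4.** *For every $\gamma$ and every $\xi>0$, there are $D$ and $c>0$ such that, for all large $n$, every monotone ensemble $h$ of complexity at most $cn$ satisfies $|\mathbb E[(b-\beta)\operatorname{sgn}h]|\leqslant\xi$.*

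*Proof.* Regard $b-\beta$ as a function of two independent standard normal variables $(z,q)$. It is orthogonal to all functions of $z$. Hence it is an $L_2$ limit of finite combinations of products of Hermite polynomials $H_a(z)H_l(q)$ with $l\geqslant1$. Since $H_l=qH_{l-1}-H_{l-1}'$, each combination has the form $u=q\psi-\psi_q$, where $\psi$ is a polynomial and $\psi_q=\partial\psi/\partial q$. After a smooth truncation, we obtain a smooth, compactly supported $\psi$ such that the normal expectation of $|b-\beta-u|$ is at most $\xi/4$. The normal expectation of $u$ is zero. The choice of $\psi$ does not depend on $D$.

Take $G$ from Theorem 1. By the central limit theorem,

$$|\mathbb E[(b-\beta)\operatorname{sgn}h]|\leqslant\xi/4+2\,|\mathbb E[G\,u(z,Q)]|+o(1). \tag{11}$$

Let $\Psi(x)=\psi(z(x),Q(x))$. Below, the constants in $O(\cdot)$ depend on $D$ and $\psi$. For $ij\in E$, the function $\Psi$ varies by $O(n^{-1/2})$ on the square $[x,\{i,j\}]$. Taylor's formula gives $\partial_i\partial_j\Psi=4|E|^{-1/2}\psi_q(z,Q)+O(1/n)$. Consequently,

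$$\partial_i\partial_j(G\Psi)=\Psi\,\partial_i\partial_jG+4|E|^{-1/2}G\,\psi_q(z,Q)+O\big(n^{-1}+n^{-1/2}\,\partial_{\{i,j\}}G\big).$$

Since $\mathbb E\,\partial_{\{i,j\}}G=\mathbb E\,\partial_iG+\mathbb E\,\partial_jG$, Lemma 1 shows that the expected error terms sum over the edges to $O(1)$. For any function $g$ we have $\mathbb E[g\,x_ix_j]=\frac14\mathbb E\,\partial_i\partial_jg$. Thus

$$|\mathbb E[G\,(Q\psi-\psi_q)]|\leqslant\frac{200\sqrt n\,\|\psi\|_\infty+O(1)}{4\sqrt{Dn/2}}=\frac{50\sqrt2\,\|\psi\|_\infty}{\sqrt D}+o(1).$$

We substitute this into (11) and choose $D$ large. □

**Making the target monotone.** The function $b$ need not be monotone, but it is very close to a monotone function. We use the directed Poincaré inequality of Fei and Ferreira Pinto [14, Theorem 1.10]. It states that for every $g\colon\{-1,1\}^n\to\mathbb R$ there is a monotone $g'$ with

$$\mathbb E(g-g')^2\leqslant\frac14\sum_i\mathbb E\min(0,\partial_ig)^2 .$$

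For $g=z+\gamma Q$ we have $\frac12\partial_ig=n^{-1/2}\big(1+\gamma\sqrt{2/D}\sum_{j:ij\in E}x_j\big)$. By Hoeffding's inequality,

$$\mathbb E(g-g')^2\leqslant\int_0^\infty2s\,e^{-(1+s)^2/(4\gamma^2)}\,ds\leqslant 4\gamma^2e^{-1/(4\gamma^2)}\leqslant\tau^3,\qquad\text{where }\tau=e^{-1/(12\gamma^2)} .$$

The function $b'=\operatorname{sgn}g'$ is monotone and, for large $n$,

$$P(b\neq b')\leqslant P(|g|\leqslant\tau)+P(|g-g'|\geqslant\tau)\leqslant2\tau. \tag{12}$$

This bound does not depend on $D$. The hidden statistic $Q$ changes the label with probability of order $\gamma$, while the correction (12) is smaller than any power of $\gamma$. We exploit this difference by composition with a noise-sensitive monotone function, as in O'Donnell's hardness amplification [15].

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there are $d$ and $c>0$ such that, for all large $m$, there is a monotone $f^*\colon\{-1,1\}^m\to\{-1,1\}$ with the following properties. Let $x$ be uniform, let $y=f^*(x)$, and let the loss be 0-1.*

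1. *A polynomial of degree at most $d$, whose sign has risk at most $\varepsilon$, can be learned with probability at least $0.99$ from $O(m^d/\varepsilon)$ random examples, in time polynomial in $m$.*
2. *Every classifier given by a monotone ensemble of complexity at most $cm$ has risk at least $1/2-\varepsilon$.*

*Proof.* The majority of three signs equals $(a_1+a_2+a_3-a_1a_2a_3)/2$. Let $\mathcal M$ be the multilinear polynomial obtained by composing this function along a complete ternary tree with $r$ leaves. If three inputs are independent and centered, with second moment $\rho$, then the output is centered and has second moment $\rho'=(3\rho+\rho^3)/4$. Notice that $1-\rho'\geqslant(1+\rho/4)(1-\rho)$.

The variable $\beta$ is centered. Considering the event $|z|\leqslant\gamma$, we see that its limiting second moment is at most $1-\gamma/3$. As long as the second moment exceeds $\varepsilon^2$, each level of the tree multiplies its distance from $1$ by at least $1+\varepsilon^2/4$. Hence we can take $r\leqslant\gamma^{-C(\varepsilon)}$ such that, for independent copies $\beta_1,\ldots,\beta_r$ of $\beta$,

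$$\mathbb E\,\mathcal M(\beta_1,\ldots,\beta_r)^2\leqslant\varepsilon^2+o(1). \tag{13}$$

Fix $\gamma$ so small that $2r\tau\leqslant\varepsilon/64$. Then take $D$ and the complexity constant $c_0$ from Lemma 4 with $\xi=\varepsilon/(2r)$, and put $c=c_0/(2r)$. Form $r$ disjoint blocks of $n=\lfloor m/r\rfloor$ attributes. With subscripts denoting the blocks, define

$$f^*=\mathcal M(b_1',\ldots,b_r'),\qquad f^\circ=\mathcal M(b_1,\ldots,b_r).$$

The function $f^*$ is monotone, and $P(f^*\neq f^\circ)\leqslant\varepsilon/64$ by (12).

We prove the first statement. The function $f^\circ$ is a fixed, almost everywhere continuous function of the $2r$ variables $z_l,Q_l$. Choose a polynomial in these variables whose squared $L_2$ distance from it, under the normal distribution, is at most $\varepsilon/16$. As a function of $x$, this is a polynomial $\Pi$ of some degree $d=d(\varepsilon)$. By the convergence of moments and the triangle inequality,

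$$\mathbb E(f^*-\Pi)^2\leqslant\varepsilon/4+o(1)\leqslant\varepsilon/2 .$$

As in [16], estimate all Fourier coefficients of $f^*$ of degree at most $d$ by sample means. With $s$ examples, the estimation adds at most $(m+1)^d/s$ to the expected squared error. The 0-1 risk of the sign of a function does not exceed its squared error, so the statement follows from Markov's inequality.

For the second statement, let $f=\operatorname{sgn}h$, where $h$ has complexity at most $cm\leqslant c_0n$. Replace the arguments $b_l$ of $\mathcal M$ by $\beta_l$, one at a time. By multilinearity, step $l$ changes $\mathcal M$ by $b_l-\beta_l$ times a factor in $[-1,1]$ which does not depend on block $l$. When all attributes outside this block are fixed, $h$ is a monotone ensemble on the block, and Lemma 4 applies. Each step therefore changes the correlation with $f$ by at most $\xi$. Using (13), we obtain

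$$|\mathbb E[ff^*]|\leqslant2P(f^*\neq f^\circ)+r\xi+\varepsilon+o(1)\leqslant2\varepsilon .$$

Thus $R(f)=(1-\mathbb E[ff^*])/2\geqslant1/2-\varepsilon$. □

A polynomial of degree $d$ on the cube is a combination of $O(m^d)$ monotone rules with at most $d$ conditions and weights of either sign. Requiring the weights to be positive therefore raises the number of rules from polynomial to $2^{\Omega(m)}$, even if rules of any length are allowed. The bound is optimal up to the constant in the exponent, because every monotone function on the cube is a single monotone tree of depth $m$.

**Corollary 1.** *Theorem 2 also holds for $x$ uniform on $[0,1]^m$, with the target and the polynomial applied to the signs of $x_j-1/2$. In both settings, an algorithm which returns monotone ensembles with a number of leaves polynomial in $m$ and in the sample size needs $2^{\Omega(m)}$ examples to reach risk below $1/2-\varepsilon$.*

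*Proof.* Generate $x_j$ by drawing one value uniformly from each half of $[0,1]$ and choosing between the two with a fair coin. Given the drawn values, the ensemble is a monotone ensemble on a cube, and Theorem 2 applies. For the second claim, an ensemble with at most $2^{cm/4}$ leaves has complexity at most $cm$. □

## 5 Collapse to Linear Classifiers

The target of Theorem 2 was constructed to be difficult. We now show that shallower ensembles also fail on ordinary targets. The reason is that such an ensemble is almost linear on a random window of about $\sqrt m$ attributes, and this many attributes suffice to move a standardized score by a constant.

**Lemma 5.** *Let $h$ be a monotone ensemble on $\{-1,1\}^m$ of complexity at most $k=o(\sqrt m)$. Let $M$ be the distance from $h(x)$ to the nearest of $K-1$ thresholds, none of which is a value of $h$. Let $A$ contain each attribute independently with probability $\delta=\kappa/\sqrt m$, where $\kappa>0$ and $K$ are fixed. Then there are numbers $w_i\geqslant0$, $i\in A$, determined by the window $W=[x,A]$, such that*

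$$\frac1M\Bigg(\sum_{i\in A}\max_W|\partial_ih-w_i|+\Big(\sum_{i\in A}w_i^2\Big)^{1/2}\Bigg)\to0$$

*in probability, uniformly over the ensembles and thresholds.*

*Proof.* Increasing $k$, we may assume that $k\to\infty$. The window then contains a deep point with probability at most $2^{k/4}((1+\delta)/2)^k\to0$.

Fix a tree and an attribute $i$. The points $x$ for which $x^{i+}$ and $x^{i-}$ reach a given pair of leaves form a subcube $C$, whose definition does not involve $i$. If $C$ is non-empty and both leaves have depth at most $k$, we call $C$ a *term of $i$*. It involves at most $2k$ attributes. Its *weight* is the difference of the two leaf values, which is non-negative.

Let $w_i$ be the total weight, over all trees, of the terms of $i$ which contain $W$. Let $\bar w_i$ be the total weight of those which meet $W$. Then $\partial_ih\geqslant w_i$ on $W$, and $\partial_ih\leqslant\bar w_i$ on $W$ if $W$ has no deep point. Put

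$$U=\sum_{i\in A}w_i,\qquad\bar U=\sum_{i\in A}\bar w_i,\qquad V=\max_{i\in A}w_i .$$

Since $\sum_{i\in A}w_i^2\leqslant UV$, the lemma follows from three claims.

*Claim 1: $(\bar U-U)/\bar U\to0$ in probability, where $0/0=0$.* We use a weighted form of Razborov's encoding proof of Håstad's switching lemma (see [17]). Given $W$, draw one of the terms counted in $\bar U$ with probability proportional to its weight. The expectation of the ratio is the probability that the drawn term $C$ involves $s\geqslant1$ attributes from $A$.

Map the pair $(W,C)$ to $(W\cap C,C)$. The probability of the window $W$ is $(2\delta/(1-\delta))^s$ times that of $W\cap C$. The term is at least as likely to be drawn from $W\cap C$ as from $W$, because it is still counted and the total weight has not increased. For given $s$, each image has at most $\binom{\lfloor 2k\rfloor}{s}$ preimages. Hence the expectation is at most $(1+2\delta/(1-\delta))^{2k}-1\to0$.

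*Claim 2: $V/M\to0$ in probability.* Choose $\delta'$ such that $\delta/\delta'\to0$ and $k\delta'\to0$. Add attributes to $A$ independently, to obtain a set $A'$ with inclusion probability $\delta'$. Define $w_i'$ as above from $W'=[x,A']$. Each term counted in $V$ is lost with probability at most $2k\delta'$. Hence $\max_{i\in A}w_i'\geqslant V/2$ with probability tending to one.

Fix $N$, and let $v$ be the $N$-th largest of the numbers $w_i'$, $i\in A'$. It exists with probability tending to one. Given $W'$, the set $A$ misses the $N$ corresponding attributes with probability at least $1-N\delta/\delta'$. Thus $V\leqslant2v$ with probability tending to one.

If $v>0$, fix all attributes except these $N$. The points at which $h$ lies in a given half-open interval of length $v$ form an antichain. By Sperner's theorem, used as in [18], they have probability at most $N^{-1/2}$. Hence, for $\epsilon>0$,

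$$P(V>\epsilon M)\leqslant(K-1)(4/\epsilon+1)N^{-1/2}+o(1),$$

and $N$ is arbitrary.

*Claim 3: $U/M$ is bounded in probability.* Let $A_s$ keep each element of $A$ independently with probability $s$. Let $U_\pm$ be the sum of $w_i$ over the $i\in A_s$ with $x_i=\pm1$. Given $W$, each $U_\pm$ has mean $sU/2$ and variance at most $sUV/2$. If $V<\epsilon sU/4$, Chebyshev's inequality shows that both are at least $sU/4$, except with probability $4\epsilon$. When both exceed $M$, the function $h$ crosses a threshold on $[x,A_s]$. By Lemma 1,

$$P(M<sU/4)\leqslant P(V>\epsilon M)+4\epsilon+2(K-1)s\kappa .$$

We use Claim 2 and take $\epsilon$ and $s$ small. □

**Additive scores.** Let the attributes be independent, with arbitrary distributions on $\mathbb R$. Consider a vector of $r$ scores satisfying

$$z(x)=\sum_{i=1}^mu_i(x_i)\in\mathbb R^r,\qquad\mathbb E\,u_i=0,\qquad\|u_i\|\leqslant B/\sqrt m,\qquad\operatorname{Cov}z=I. \tag{14}$$

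Assume that $P(y|x)=\pi_y(z(x))$, where the functions $\pi_y$ are almost everywhere continuous. The quantities $r$, $B$, $K$, $\pi$ and $L$ are fixed, while the distributions of the attributes and the functions $u_i$ may depend on $m$. Let $\ell(j,\zeta)=\sum_y\pi_y(\zeta)L(y,j)$, and let $\varphi$ be the standard normal density on $\mathbb R^r$. The limiting risk of the best linear classifier of the scores is

$$R_{\rm lin}=\inf_\Lambda\int\ell(\Lambda(\zeta),\zeta)\,\varphi(\zeta)\,d\zeta,$$

where $\Lambda$ ranges over the classifiers obtained by thresholding an affine function on $\mathbb R^r$, as in (1).

**Theorem 3.** *Under these assumptions, let the classifiers $f_m$ be given by monotone ensembles of complexity $o(\sqrt m)$. Then $\liminf_{m\to\infty}R(f_m)\geqslant R_{\rm lin}$.*

*Proof.* Since $h$ takes finitely many values, we may assume that it never equals a threshold. Draw two independent copies of each attribute and order them as $a_i^-\leqslant a_i^+$. Choose $x_i$ between them by a uniform sign. Then $x$ has the required distribution. Given the pairs, $h$ is a monotone ensemble of the signs.

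Fix $\rho>0$, and take $A$ and $w_i$ from Lemma 5 with $\delta=2B\rho/\sqrt m$. Put

$$v_i=\frac{u_i(a_i^+)-u_i(a_i^-)}2,\qquad g=\frac1\delta\sum_{i\in A}w_iv_i .$$

For $t\in\mathbb R^r$ with $\|t\|\leqslant\rho$, let $x^t$ be obtained from $x$ by redrawing the signs in $A$ independently, with means $2\langle t,v_i\rangle/\delta\in[-1,1]$. This point has three properties:

1. The distribution of $x^t$ has density $\prod_i(1+\langle t,u_i\rangle)$ with respect to that of $x$. Indeed, from a pair of values $a,a'$, the value $a$ is chosen with probability $(1+\langle t,u_i(a)-u_i(a')\rangle)/2$, and $\mathbb E\,u_i=0$.
2. We have $z(x^t)-z(x)\to t$ in probability. This difference is a sum of independent terms with total mean $2\sum_i\mathbb E[v_i\langle t,v_i\rangle]=t$ and total variance at most $4B^2\delta$.
3. We have $(h(x^t)-h(x)-\langle g,t\rangle)/M\to0$ in probability. To see this, pass from $x$ to $x^t$ one attribute at a time and replace each increment by $\pm w_i$. Given the pairs and the window, the resulting sum has mean $\langle g,t\rangle$ and variance at most $\sum_{i\in A}w_i^2$. Lemma 5 bounds both its fluctuation and the error of the replacement.

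Let $\Lambda$ be the random linear classifier which applies the thresholds of $f_m$ to the function $\zeta\mapsto h(x)+\langle g,\zeta-z(x)\rangle$. It does not depend on $t$. Fix $\epsilon\leqslant1/2$ and a threshold $\theta_j$, and consider the set of $t$ with $\|t\|\leqslant\rho$ and

$$|h(x)+\langle g,t\rangle-\theta_j|\leqslant\epsilon M .$$

This set is empty unless $\rho\|g\|\geqslant M/2$, so it lies in a slab of width $4\epsilon\rho$. Since $\epsilon$ is arbitrary, property 3 shows that $f_m(x^t)=\Lambda(z(x)+t)$ with probability tending to one, when $t$ is uniform in the ball.

We now compute in two ways the quantity

$$I_m=\int_{\|t\|\leqslant\rho}\mathbb E\big[\varphi(z(x^t))\,\ell(f_m(x^t),z(x^t))\big]\,dt .$$

The vector $z(x)$ is asymptotically standard normal, and $\varphi\ell$ is bounded and almost everywhere continuous. By property 2 and the preceding paragraph,

$$I_m=\mathbb E\int_{\|\zeta-z(x)\|\leqslant\rho}\varphi(\zeta)\,\ell(\Lambda(\zeta),\zeta)\,d\zeta+o(1)\ \geqslant\ R_{\rm lin}-\frac{2r\max L}{\rho^2}+o(1),$$

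where the omitted part of the integral is bounded by Chebyshev's inequality.

On the other hand, Taylor's formula and the law of large numbers show that the difference between $\prod_i(1+\langle t,u_i\rangle)$ and $e^{\langle t,z\rangle-\|t\|^2/2}$ tends to zero in probability. This is Le Cam's local asymptotic normality [19]. Both expressions are at most $e^{\langle t,z\rangle}$, so they are uniformly bounded after multiplication by $\varphi(z)$. By property 1,

$$I_m=\mathbb E\Big[\ell(f_m(x),z(x))\int_{\|t\|\leqslant\rho}\varphi(t-z(x))\,dt\Big]+o(1)\ \leqslant\ R(f_m)+o(1).$$

We compare the two bounds and let $\rho\to\infty$. □

**Sharpness.** In the examination example, the target is the conjunction of two majorities, that is, a quadrant in the plane of the two scores. The Bayes risk is zero, while $R_{\rm lin}>0$, because a quadrant is not a limit of half-planes. The polynomial approximation used in Theorem 2 shows that unconstrained ensembles of constant depth reach any fixed positive risk. Monotone ensembles of complexity $O(\sqrt m)$ also do so. Indeed, majority is approximated to any fixed accuracy by a disjunction of monotone rules of length $O(\sqrt m)$ [10], and the conjunction of two such disjunctions is again of this form. Hence $o(\sqrt m)$ cannot be replaced by $O(\sqrt m)$ in Theorem 3.

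## 6 Summary

We studied the cost of enforcing monotonicity separately in each member of an ensemble. Under the uniform distribution, there are monotone targets which short rules with unrestricted weights learn in polynomial time, but on which a monotone ensemble needs both depth $\Omega(m)$ and $2^{\Omega(m)}$ leaves to gain a prescribed constant advantage over random guessing. For targets based on a fixed number of additive scores of many independent and individually weak attributes, monotone ensembles of depth $o(\sqrt m)$ are asymptotically no better than linear classifiers.

The results are asymptotic, and we made no attempt to obtain practical constants. They concern sums of monotone trees and do not apply to all monotone classifiers. They also distinguish between two ways of using the domain knowledge. The training data in Theorem 2 are always consistent, so the monotone approximation of [1] passes them unchanged to the unconstrained learner. On this target, the constraints cost nothing when they are imposed on the data, and they cost an exponential factor when they are imposed on each tree.

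## References

1. Kotłowski, W., Słowiński, R.: Statistical approach to ordinal classification with monotonicity constraints. In: ECML/PKDD Workshop on Preference Learning (2008)
2. Dembczyński, K., Kotłowski, W., Słowiński, R.: Learning rule ensembles for ordinal classification with monotonicity constraints. Fundamenta Informaticae **94**(2) (2009) 163–178
3. Kotłowski, W., Słowiński, R.: Rule learning with monotonicity constraints. In: ICML (2009) 537–544
4. Cano, J.R., Gutiérrez, P.A., Krawczyk, B., Woźniak, M., García, S.: Monotonic classification: An overview on algorithms, performance measures and data sets. Neurocomputing **341** (2019) 168–182
5. Ben-David, A., Sterling, L., Tran, T.: Adding monotonicity to learning algorithms may impair their accuracy. Expert Systems with Applications **36**(3) (2009) 6627–6634
6. Mikulincer, D., Reichman, D.: Size and depth of monotone neural networks: interpolation and approximation. In: NeurIPS (2022), arXiv:2207.05275
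7. Tardos, É.: The gap between monotone and non-monotone circuit complexity is exponential. Combinatorica **8**(1) (1988) 141–142
8. Rossman, B.: Correlation bounds against monotone NC¹. In: CCC (2015) 392–411
9. Blais, E., Håstad, J., Servedio, R.A., Tan, L.Y.: On DNF approximators for monotone Boolean functions. In: ICALP (2014) 235–246
10. O'Donnell, R., Wimmer, K.: Approximation by DNF: Examples and counterexamples. In: ICALP (2007) 195–206
11. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bulletin of the AMS **43**(4) (2006) 439–561
12. Janson, S.: Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. Annals of Probability **16**(1) (1988) 305–312
13. Stein, C.: A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In: Sixth Berkeley Symposium. Volume 2 (1972) 583–602
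14. Fei, Y., Ferreira Pinto Jr., R.: On the spectral expansion of monotone subsets of the hypercube. arXiv:2505.02685 (2025)
15. O'Donnell, R.: Hardness amplification within NP. Journal of Computer and System Sciences **69**(1) (2004) 68–94
16. Linial, N., Mansour, Y., Nisan, N.: Constant depth circuits, Fourier transform, and learnability. Journal of the ACM **40**(3) (1993) 607–620
17. Beame, P.: A switching lemma primer. Technical report, University of Washington (1994)
18. Erdős, P.: On a lemma of Littlewood and Offord. Bulletin of the AMS **51** (1945) 898–902
19. van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press (1998)
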